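# The Subtree Kernel Identifies Regular Lineage Models up to a Change of Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subtree kernel compares lineage trees through their topology, without branch lengths or cell types. We determine what is lost in this way. We consider binary branching processes with death, incomplete sampling and finitely many hidden heritable types, whose rates depend on type, time and age. We assume that the rates are smooth, that division rates are positive and that the types communicate. We prove that the law of the unlabeled topology then determines the law of the dated tree, up to a deterministic increasing change of time. The subtree kernel separates any two such models that are not related in this way, provided its weight function is bounded and positive outside a finite set. For single-type models, including analytic ones whose division rate vanishes at birth, a bounded weight depending on height or size has this property if and only if its support is infinite. For these models, subtrees with at most two cherries suffice, and those with one do not. Finally, when the sampling probability is known, topology identifies all rates, including death rates, up to the unit of time in two settings: constant rates with at least two hidden types dividing at distinct rates, and a single type with age-dependent rates under an explicit nondegeneracy condition.

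## 1. Introduction

### 1.1 Topology of lineage trees

A lineage tree records the divisions that relate a sample of cells, or the speciations that relate a set of species. Many methods use only its topology. Azaïs and Ingels (2020) classify two data sets of unlabeled cell lineages with the subtree kernel and find that the result depends strongly on the weight function. Related kernels and distances are applied to phylogenies (Poon et al., 2013; Colijn and Plazzotta, 2018), and age-dependent speciation has been fitted to tree shapes (Hagen et al., 2015). This raises two questions. Which differences between two populations leave a trace in the topology? Which weight functions detect all of them?

Work on identifiability mostly assumes that the tree is dated. Even then, time-dependent birth and death rates are not identifiable (Louca and Pennell, 2020), unless their form is restricted (Legried and Terhorst, 2022) or more is observed (Dieselhorst and Stadler, 2026). With hidden types, Dragomir et al. (2023) prove generic identifiability of a constant-rate pure-birth model from the branch lengths of one large tree.

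Less is known without dates. Lambert and Stadler (2013) show that large classes of models have the same shapes as the Yule process, and that age-dependent symmetric division can give other shapes. Plazzotta and Colijn (2016) express the frequencies of small subtrees in terms of one parameter in particular models. Popovic and Rivas (2016) infer the rates of a multitype Yule process from topological statistics, but use observed types. We know of no result that identifies a nonparametric class of such processes, or their hidden types, from unlabeled topologies.

### 1.2 Binary trees

All trees are finite, rooted and binary. The one-vertex tree is $\bullet$, and $\tau\wedge\theta$ is the tree whose root carries $\tau$ and $\theta$. Internal vertices are called *splits*, and the size $|\tau|$ is their number. A *cherry* is a split whose children are both leaves. The *caterpillars* $C_0=\bullet$, $C_{n+1}=C_n\wedge\bullet$ are, up to order, the trees with at most one cherry. A *subtree* consists of a vertex and all its descendants, and $N_\tau(R)$ is the number of subtrees of $R$ isomorphic to $\tau$.

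The data are unordered trees. In the proofs, we order each pair of siblings uniformly at random. All ordered versions of a tree then have the same probability and the same mean count. Equality of these quantities between two models therefore means the same thing for ordered and unordered trees.

### 1.3 Subtree kernel

A *weight function* is a bounded map $\tau\mapsto w_\tau\ge0$. The subtree kernel (Vishwanathan and Smola, 2002) is
$$K_w(R,R')=\sum_\tau w_\tau N_\tau(R)N_\tau(R').$$
Let $R,R'$ be drawn from one model and $\tilde R,\tilde R'$ from another, independently and with finite mean sizes. Set
$$D_w=\mathbb E\big[K_w(R,R')+K_w(\tilde R,\tilde R')-2K_w(R,\tilde R)\big]=\sum_\tau w_\tau\big(\mathbb EN_\tau(R)-\mathbb EN_\tau(\tilde R)\big)^2 .$$
This is the sum over the two classes of the mean contrast studied by Azaïs and Ingels (2020). It is also the squared maximum mean discrepancy (Gretton et al., 2012). We say that $w$ *separates* the two models if $D_w>0$. In that case the empirical means of large samples from the two models converge to different points of the feature space.

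### 1.4 Aim of the paper

A deterministic change of time cannot affect the topology. For the models of Section 2, we show that nothing else about the dated tree is lost.

1. For regular models (smooth rates, positive division rates, communicating hidden types), the law of the topology determines the law of the dated tree up to a change of clock. Any weight that is positive outside a finite set detects every other difference (Theorem 4).
2. For single-type models of finite order, we determine which weights depending on height or size have this property. We also show that subtrees with two cherries are necessary and sufficient (Theorem 9).
3. In two time-homogeneous families with known sampling probability, the clock is determined up to a constant factor, and so are all the rates. Theorem 13 treats constant-rate hidden types with distinct division rates. Theorem 14 treats nondegenerate age dependence with one type.

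The main idea is that a binary tree provides products of two functions only under an integral sign, but long caterpillars can undo this integration. The closed span of the suitably normalized tree probabilities is therefore an algebra, which gives all joint moments of the hidden states.

Several ingredients have precedents. Butcher (1972) used the algebra of functions indexed by trees of arbitrary degree to characterize equivalent integration methods. Proposition 5 is a Yosida approximation. Theorem 4 is analogous to the uniqueness theorem for path signatures (Hambly and Lyons, 2010), and Lemma 10 resembles the insertion method of Chang and Lyons (2019). Appendix B uses the classical method of transformation operators (see Kalisch, 1957).

Section 6 discusses the limits of the results. Two technical proofs are given in the appendices.

## 2. A stochastic model of lineage trees

### 2.1 Division, death and sampling

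Time runs backward from a horizon $T$ to the present $0$, and $I$ is a finite set of types. A cell born in state $(t,i)\in[0,T]\times I$ has three possible fates.

- It divides at time $s<t$ with type $j$, with density $g_{ij}(t,s)$. Two daughters are then born in state $(s,j)$ and evolve independently.
- It is alive and sampled at time $0$, with probability $\sigma_i(t)$.
- Otherwise it is lost, because it dies or is not sampled.

The founder is born at time $T$, with a type that may be random. Smoothness always refers to the closed sets $\{0\le s\le t\le T\}$ and $[0,T]$.

**Definition 1.** A model is *regular* if $g$ and $\sigma$ are $C^2$, $\sigma>0$, $g_{ij}(t,s)>0$ for all $i,j$ and $s<t$, and each matrix $g(t,t)$ is diagonal with positive diagonal entries.

A single-type model has *order* $a\in\{1,2,\dots\}$ if $g(t,s)=(t-s)^{a-1}g_0(t,s)$, where $g_0$ and $\sigma$ are positive, and are $C^2$ if $a=1$ and real-analytic if $a\ge2$.

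For example, let cells divide, die and switch type at smooth rates depending on type, time and age, and let daughters inherit the type of their mother. The model is regular if the division rates and sampling probabilities are positive, and the switching rates are positive on a fixed strongly connected graph. Higher orders allow the division rate to vanish at birth. They cover Erlang and all other phase-type lifetimes.

### 2.2 Reconstructed tree

We condition on at least one cell being sampled, remove the cells with no sampled descendant, and suppress the vertices with one child. The resulting unlabeled tree $R$ is the *topology*. Each split $u$ has a hidden state $X_u=(t_u,i_u)$. The *dated tree* is $R$ together with the times $t_u$.

**Definition 2.** Two models are *equivalent* if there is an increasing $C^1$ diffeomorphism $\varphi:[0,T]\to[0,\tilde T]$ such that $(R,(\varphi(t_u))_u)$ and $(\tilde R,(\tilde t_u)_u)$ have the same law.

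The probability $\pi_i(t)$ that a cell born in state $(t,i)$ is sampled or has a sampled descendant satisfies
$$\pi_i(t)=\sigma_i(t)+\sum_j\int_0^t g_{ij}(t,s)\big(2\pi_j(s)-\pi_j(s)^2\big)\,ds. \tag{1}$$
Define the matrix kernel $r$ by
$$r(t,s)=g(t,s)+2\int_s^t g(t,x)\,\mathrm{diag}(1-\pi(x))\,r(x,s)\,dx, \tag{2}$$
and set
$$q_{ij}(t,s)=r_{ij}(t,s)\frac{\pi_j(s)^2}{\pi_i(t)},\qquad \ell_i(t)=1-\sum_j\int_0^t q_{ij}(t,s)\,ds. \tag{3}$$
The next reduction is standard (Nee et al., 1994; see also Andersen et al., 2025).

**Lemma 3.** The reconstructed tree, with its hidden states, is the lineage tree of the model $(q,\ell)$, in which no cell is lost. If $(g,\sigma)$ is regular, or has order $a$, then the same holds for $(q,\ell)$.

*Proof.* See Appendix A. ∎

Since $q$ is bounded, the mean number of splits in generation $n$ is at most $C^n/n!$ for some constant $C$. Hence $\mathbb E|R|<\infty$.

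### 2.3 Probability of a topology

Let $P_x$ be the law of the topology started from the state $x$. On continuous functions of the state, define the Volterra operator
$$Vf(t,i)=\sum_j\int_0^t v_{ij}(t,s)f(s,j)\,ds,\qquad v_{ij}(t,s)=q_{ij}(t,s)\frac{\ell_j(s)^2}{\ell_i(t)}.$$
Given functions $f=(f_u)$ indexed by the splits of a tree, put
$$\Phi^f_\bullet=1,\qquad \Phi^f_{\tau\wedge\theta}=V\big(f_{\rm root}\,\Phi^f_\tau\,\Phi^f_\theta\big).$$
Conditioning on the first split gives, by induction,
$$\mathbb E_x\Big[\mathbb 1_{\{R=\tau\}}\prod_u f_u(X_u)\Big]=\ell(x)\,\Phi^f_\tau(x). \tag{4}$$
When all $f_u$ equal $1$ we write $\Phi_\tau$. Thus
$$P_x(\tau)=\ell(x)\Phi_\tau(x),\qquad \Phi_{\tau\wedge\theta}=V(\Phi_\tau\Phi_\theta),\qquad \Phi_{C_n}=V^n1,\qquad 1/\ell=\sum_\tau\Phi_\tau. \tag{5}$$

## 3. From the topology to the dated tree

**Theorem 4.** Consider two regular models, whose horizons and sets of types may differ. Let $w$ be positive outside a finite set of trees. The following are equivalent:

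1. $D_w=0$;
2. the two topologies have the same law;
3. the two models are equivalent.

In this case, $\varphi$ can be chosen so that the equality in law of Definition 2 still holds when each split $u$ is also marked with $P_{X_u}$.

The last assertion says that the hidden states are recovered too, once states with the same law of the topology below them are merged.

### 3.1 Undoing the integration

Let $\mathcal C$ be the space of continuous functions on $[0,T]\times I$ with the uniform norm, and $\mathcal C_0$ the subspace of functions vanishing at $t=0$. Since $\|V^h\|\le C^h/h!$, the series
$$A_z=\mathrm{Id}-(\mathrm{Id}+zV)^{-1}=-\sum_{h\ge1}(-z)^hV^h \tag{6}$$
converges in operator norm for every $z$.

**Proposition 5.** For a regular model and $f\in\mathcal C_0$, we have $A_zf\to f$ uniformly as $z\to+\infty$.

*Proof.* The matrix $M(s)=v(s,s)$ is diagonal with positive diagonal entries. Let $V_0f(t)=\int_0^tM(s)f(s)\,ds$. Integration by parts gives
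$$V=(\mathrm{Id}+W)V_0, \tag{7}$$
where $W$ is the Volterra operator with kernel $-\partial_s[v(t,s)M(s)^{-1}]$. Write $(\mathrm{Id}+W)^{-1}=\mathrm{Id}+U$, where $U$ is a Volterra operator with continuous kernel.

For $z>0$, solving a diagonal linear differential equation gives
$$(\mathrm{Id}+zV_0)^{-1}\psi(t)=\psi(t)-\int_0^t zM(s)\,e^{-z\int_s^tM}\,\psi(s)\,ds .$$
The right side is bounded by $2\sup_{[0,t]}|\psi|$. For $f\in\mathcal C$, the function $e=(\mathrm{Id}+zV)^{-1}f$ satisfies $(\mathrm{Id}+zV_0)e=(\mathrm{Id}+U)f-Ue$. Therefore
$$\sup_{[0,t]}|e|\le C\|f\|+C\int_0^t\sup_{[0,s]}|e|\,ds,$$
with $C$ independent of $z$. By Gronwall's lemma, the operators $(\mathrm{Id}+zV)^{-1}$, $z>0$, are uniformly bounded.

It follows that $(\mathrm{Id}+zV)^{-1}V=A_z/z\to0$, so $(\mathrm{Id}+zV)^{-1}$ tends strongly to $0$ on the closure of the range of $V$. The range of $V_0$ consists of the $C^1$ functions in $\mathcal C_0$, and $\mathrm{Id}+W$ is invertible on $\mathcal C_0$. By (7), this closure is $\mathcal C_0$. ∎

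Now take two regular models and work on the disjoint union of their state spaces. The operator $V$ acts on each part separately, and each $\Phi_\tau$ is a single function on the union. Proposition 5 remains true. For $N\ge1$, let $\mathcal Y_N$ be the closed linear span of $\{\Phi_\tau:|\tau|\ge N\}$.

**Proposition 6.** The spaces $\mathcal Y_N$ are all equal to one space $\mathcal Y$. The space $\mathbb R1+\mathcal Y$ is an algebra under pointwise multiplication, and $V$ maps it into $\mathcal Y$.

*Proof.* Let $|\tau|+|\theta|\ge1$, so that $\Phi_\tau\Phi_\theta\in\mathcal C_0$. By (5), for $h\ge1$ the function $V^h(\Phi_\tau\Phi_\theta)$ equals $\Phi_{\tau'}$ for a tree $\tau'$ of size $|\tau|+|\theta|+h$. By (6) and Proposition 5,
$$\Phi_\tau\Phi_\theta=\lim_{z\to\infty}A_z(\Phi_\tau\Phi_\theta)\in\mathcal Y_{|\tau|+|\theta|+1}.$$
Taking $\theta=\bullet$ gives $\mathcal Y_N=\mathcal Y_{N+1}$. The general case gives $\mathcal Y\cdot\mathcal Y\subset\mathcal Y$, by bilinearity and continuity. Finally, $V\Phi_\tau=\Phi_{\tau\wedge\bullet}$. ∎

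### 3.2 Caterpillars as a clock

Set $\beta(s)=\max_iv_{ii}(s,s)$ and $\Lambda(t)=\int_0^t\beta$. The function $\Lambda$ is $C^1$ with positive derivative.

**Proposition 7.** For a regular model and every state $(t,i)$,
$$\lim_{n\to\infty}\big(n!\,\Phi_{C_n}(t,i)\big)^{1/n}=\Lambda(t).$$

*Proof.* The kernel $v$ is Lipschitz and $v(s,s)$ is diagonal. Hence $\sum_jv_{ij}(t,s)\le\beta(s)e^{C(t-s)}$ for some $C$. By induction, $V^n1(t,i)\le e^{Ct}\Lambda(t)^n/n!$.

For the lower bound, let $t>0$ and $\varepsilon>0$. By uniform continuity, there are disjoint closed intervals $J_1,\dots,J_p\subset(0,t)$, types $j_k$ and numbers $\beta_k>0$ such that
$$v_{j_kj_k}(x,y)\ge\beta_k\ \text{ for } y\le x \text{ in } J_k,\qquad \sum_k\beta_k|J_k|\ge\Lambda(t)-\varepsilon .$$
In the $n$-fold integral $V^n1(t,i)$, keep only the configurations in which each $J_k$ contains $n_k\ge1$ points, all of type $j_k$, and no point lies elsewhere. Exactly $p$ factors involve either the starting point or two different intervals. They are bounded below by a positive constant, since all entries of $v$ are positive for $s<t$. Thus, for some $c>0$ independent of $n$,
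$$V^n1(t,i)\ge c\sum_{\substack{n_1+\dots+n_p=n\\ n_k\ge1}}\ \prod_k\frac{(\beta_k|J_k|)^{n_k}}{n_k!}=(c-o(1))\,\frac{\big(\sum_k\beta_k|J_k|\big)^n}{n!}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 3.3 Proof of Theorem 4

The implications 3 ⇒ 2 ⇒ 1 are immediate. Assume that $D_w=0$. Then the mean counts of the two models agree for all trees of size at least some $N\ge1$. An occurrence of $\tau$ is the whole tree, a left child or a right child, so
$$\mathbb 1_{\{R=\tau\}}=N_\tau(R)-\sum_\theta\big(N_{\tau\wedge\theta}(R)+N_{\theta\wedge\tau}(R)\big).$$
Taking expectations gives $\mathbb P(R=\tau)=\mathbb P(\tilde R=\tau)$ for $|\tau|\ge N$.

Let $X_0$ and $\tilde X_0$ be the states of the founders of the two reconstructed trees. On the union of the state spaces, consider the continuous linear form
$$\Theta(f)=\mathbb E\big[\ell(X_0)f(X_0)\big]-\mathbb E\big[\tilde\ell(\tilde X_0)f(\tilde X_0)\big].$$
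By (5), it vanishes on $\mathcal Y_N=\mathcal Y$.

Fix $\tau\neq\bullet$, and let each $f_u$ be a finite product of functions $\Phi_\theta$. Proposition 6 shows by induction that $\Phi^f_\tau\in\mathcal Y$. By (4),
$$\mathbb E\Big[\mathbb 1_{\{R=\tau\}}\prod_uf_u(X_u)\Big]=\mathbb E\Big[\mathbb 1_{\{\tilde R=\tau\}}\prod_uf_u(\tilde X_u)\Big].$$
These are all the joint moments of the variables $\Phi_\theta(X_u)$ on the event $\{R=\tau\}$. Each of these variables is bounded, so the moments determine their joint law. The probabilities of $\bullet$ agree by complementation. Hence the two trees have the same law when each split is marked with $(\Phi_\theta(X_u))_\theta$.

By (5), this mark determines $P_{X_u}$. By Proposition 7, it also determines $\Lambda(t_u)$, through the same measurable function in both models. Proposition 7 applied to $\mathbb P(R=C_n)$ gives $\Lambda(T)=\tilde\Lambda(\tilde T)$. The map $\varphi=\tilde\Lambda^{-1}\circ\Lambda$ therefore has all the required properties. ∎

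**Remark 8.** The theorem covers the weights $\lambda^{\text{height}}$ with $0<\lambda\le1$, with or without a null weight on leaves. For two classes, it also covers the population version of the discriminance weight of Azaïs and Ingels (2020). Indeed, let $p_1\ge p_2$ be the probabilities that a tree $\tau\ne\bullet$ occurs in the two classes. They lie in $(0,1)$, so $(1-p_1)^2+p_2^2<1$, which makes the discriminance positive. On the other hand, every binary tree is possible in both classes. Their conjectured rule of discarding all shared subtrees would here leave nothing.

## 4. Separating weight functions

In this section, all models are single-type and of finite order. A weight function is *separating* if it separates every pair of such models that are not equivalent.

**Theorem 9.**

1. Let $\mathcal N$ be an infinite set of positive integers. If $w_\tau>0$ for every tree with at most two cherries whose height lies in $\mathcal N$, then $w$ is separating. The same holds with size in place of height.
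2. If $w$ vanishes on all but finitely many trees with at least two cherries, then $w$ is not separating.

In particular, a weight that depends only on height, or only on size, is separating if and only if its support is infinite.

There are exponentially many unordered trees of size $n$, but only $O(n^2)$ have at most two cherries.

### 4.1 Normal form

Under a change of time, $\ell$ transforms as a function, while $q$ and $v$ transform as densities in their second variable. Write $v(t,s)=(t-s)^{a-1}v_0(t,s)$, and take a new time $x\in[0,1]$ proportional to $\int_0^tv_0(s,s)^{1/a}ds$. This change is $C^3$ if $a=1$ and analytic otherwise. It puts $v$ in the *normal form*
$$v(x,y)=L\,\frac{(x-y)^{a-1}}{(a-1)!}\,\kappa(x,y),\qquad L>0,\quad\kappa>0,\quad\kappa(x,x)=1, \tag{8}$$
where $\kappa$ is $C^2$ if $a=1$ and analytic otherwise.

By (5), $v$ determines $\ell$ and hence $q$. Two models with the same normal form are therefore equivalent, through a $C^3$ map $\varphi$.

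Conversely, the law of the dated tree determines $q$, as the conditional density of the next split on the left of the first one. If two models in normal form are equivalent, then $\tilde v(\varphi(x),\varphi(y))\varphi'(y)=v(x,y)$. Letting $y\to x$ gives $\tilde a=a$ and $\tilde L\varphi'^{\,a}=L$. Thus $\varphi$ is the identity of $[0,1]$, and $\tilde v=v$.

A Yule process has the normal form $v\equiv L$ with $L<1$, and then $\ell(x)=1-Lx$.

For a model in normal form, let $\eta$ be the mean measure of birth times in the reconstructed tree. It satisfies $\eta(dy)=\delta_1(dy)+2\int\eta(dx)\,q(x,y)\,dy$, so it is $\delta_1$ plus a bounded density. With $\nu=\ell\eta$, the branching property gives
$$\mathbb EN_\tau(R)=\nu(\Phi_\tau),\qquad \nu(f)=\ell(1)f(1)+2\nu\big(V(f/\ell)\big). \tag{9}$$
The second equation determines $\nu$, by iteration.

### 4.2 Inserting a tree along a caterpillar

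For $0\le j<n$, let $C(n,j,h)$ be the caterpillar $C_n$ in which the subtree $C_j\wedge\bullet$ is replaced by $C_j\wedge C_h$. This tree has at most two cherries and size $n+h$. Its height is $n$ when $h\le j$.

**Lemma 10.** For a model in normal form, there is $c>0$ with the following property. If $h\ge0$ is fixed, $n\to\infty$ and $j/n\to x\in(0,1)$, then both
$$\frac{(an)!}{L^n}\,\mathbb P\big(R=C(n,j,h)\big)\qquad\text{and}\qquad\frac{(an)!}{L^n}\,\mathbb EN_{C(n,j,h)}(R)$$
converge to $c\,V^h1(x)$.

*Proof.* Let $f=V^h1$, so that $\Phi_{C(n,j,h)}=V^{n-j}(f\,V^j1)$. Among $an$ independent uniform points of $[0,1]$, let $\xi_k$ be the one of rank $a(k-1)+1$, for $1\le k\le n$. Put $\xi_{n+1}=1$. The joint density of $(\xi_1,\dots,\xi_n)$ is $(an)!\prod_{k=1}^n\big[(\xi_{k+1}-\xi_k)^{a-1}/(a-1)!\big]$. Hence
$$\frac{(an)!}{L^n}\,\Phi_{C(n,j,h)}(y)=y^{an}\,\mathbb E\Big[f(y\xi_{j+1})\prod_{k=1}^n\kappa(y\xi_{k+1},y\xi_k)\Big]. \tag{10}$$
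Since $|\log\kappa(x,y)|\le C(x-y)$, the product is at most $e^C$. The density part of $\nu$ therefore contributes $O(1/n)$, and only $y=1$ matters.

Uniformly in $y$, we have $\log\kappa(x,y)=\partial_1\kappa(y,y)(x-y)+o(x-y)$. In probability, the largest gap between the points tends to $0$ and $\xi_{j+1}\to x$. By bounded convergence, (10) at $y=1$ tends to $f(x)\exp\int_0^1\partial_1\kappa(y,y)\,dy$. The lemma follows from (5) and (9), with $c=\ell(1)\exp\int_0^1\partial_1\kappa(y,y)\,dy$. ∎

**Lemma 11.** Let $v$ and $\tilde v$ be two kernels of the form (8) with the same $a$. If $V^h1=\tilde V^h1$ for all $h\ge0$, then $v=\tilde v$.

*Proof.* See Appendix B. ∎

### 4.3 Proof of Theorem 9

**Two cherries suffice.** Put both models in normal form and suppose that $D_w=0$. Lemma 10 with $h=0$ gives $cL^n/(an)!\sim\tilde c\tilde L^n/(\tilde an)!$ along $\mathcal N$. Hence $a=\tilde a$, $L=\tilde L$ and $c=\tilde c$.

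Now fix $h$ and $x\in(0,1)$, and take $j=\lfloor xn\rfloor$. Let $n\to\infty$ with $n\in\mathcal N$ in the case of height, or with $n+h\in\mathcal N$ in the case of size. Lemma 10 gives $V^h1(x)=\tilde V^h1(x)$. By Lemma 11, the normal forms agree.

**One cherry does not.** Fix $N\ge1$. We construct a model of order $1$ that is not equivalent to a given Yule process, but has the same mean counts for all caterpillars and all trees of size at most $N$.

Start from $v\equiv L=1/2$, with its $\ell$ and $\nu$. Write $Jf(x)=\int_0^xf$, so that $V=LJ$. Choose nonzero smooth functions $\alpha$ and $\chi$ such that:

- $\alpha$ is supported in $(1/2,1)$, and $\nu(\alpha)=\nu(V\alpha)=0$;
- $\chi$ is supported in $(0,1/2)$ and is orthogonal to $1/\ell$, to $1/\ell^2$ and to the polynomials of degree at most $N$.

This is possible because there are finitely many linear conditions. Let $Bf=\varepsilon\alpha\int_0^1\chi f$. The supports give $B^2=BVB=0$. Define
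$$\tilde V=(\mathrm{Id}-B)V(\mathrm{Id}+B)=V+VB-BV .$$
Its kernel is
$$\tilde v(x,y)=L+\varepsilon L\,(\partial_x+\partial_y)\big[J\alpha(x)\,J\chi(y)\big].$$
The perturbation is smooth and supported in $\{y<1/2<x\}$. It is nonzero, since otherwise the bracket would be constant along diagonal lines, while it vanishes at $y=0$. For small $\varepsilon>0$, the kernel $\tilde v$ is positive, has the form (8), and differs from $v$.

Since $V(1/\ell^2)=1/\ell-1$, the conditions on $\chi$ give $\tilde V(1/\ell^2)=1/\ell-1$. So $\tilde q(x,y)=\tilde v(x,y)\ell(x)/\ell(y)^2$ has integral $1-\ell(x)$. Thus $(\tilde q,\ell)$ is a model with normal form $\tilde v$, and it is not equivalent to the Yule process.

The conditions on $\alpha$ give $\nu B=\nu VB=0$, hence $\nu\tilde V=\nu V$, and $\tilde\nu=\nu$ by (9). As $B1=0$, we have $\tilde V^n1=(\mathrm{Id}-B)V^n1$, so all caterpillars have the same mean counts in the two models. Finally, $\Phi_\tau$ is a monomial of degree $|\tau|$, and $\tilde V=V$ on polynomials of degree less than $N$. By induction, $\tilde\Phi_\tau=\Phi_\tau$ for $|\tau|\le N$.

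The last assertion of the theorem follows, since there are finitely many binary trees of bounded height or size. ∎

The same lemmas characterize the models with Yule shapes, which complements the examples of Lambert and Stadler (2013).

**Corollary 12.** Consider a single-type model of finite order. Suppose that, for infinitely many $n$, the law of $R$ given $|R|=n$ is that of a Yule process. Then the model is equivalent to a Yule process.

*Proof.* By Lemma 10, when $j/n\to x$,
$$\frac{\mathbb P(R=C(n-h,j,h))}{\mathbb P(R=C_n)}\sim(an)^{ah}L^{-h}\,V^h1(x).$$
The ratio depends only on the conditional law, and for a Yule process it is asymptotic to $n^hJ^h1(x)$. Hence $a=1$ and $V^h1=(LJ)^h1$. Lemma 11 gives $v\equiv L$. By (5), $1/\ell=1+LJ(1/\ell^2)$, so $\ell(x)=1-Lx$ and $L<1$. ∎

## 5. Identification of the rates

We now assume that the rates do not depend on time, and that each living cell is sampled with probability $\rho\in(0,1]$. Multiplying all rates by a constant and dividing $T$ by it is called a change of the unit of time.

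### 5.1 Hidden types

A cell of type $i$ divides at rate $b_i>0$, dies at rate $d_i\ge0$, and switches to type $j\neq i$ at rate $\gamma_{ij}\ge0$. We assume that the switching chain is irreducible, so the model is regular.

**Theorem 13.** Consider two such models with the same $\rho$. Suppose that each has at least two types and pairwise distinct division rates. If their topologies have the same law, then they have the same number of types. Up to a relabeling of the types and a change of the unit of time, they also have the same $b$, $d$, $\gamma$ and $T$.

*Proof.* Take $\varphi$ from Theorem 4. The mark $P_{X_u}$ contains the number $\ell(X_u)=P_{X_u}(\bullet)$. For the first split, the support of $(t_u,\ell(X_u))$ is the union of the graphs of the $\ell_i$. Hence the sets $\{\ell_i(t)\}_i$ and $\{\tilde\ell_j(\varphi(t))\}_j$ coincide for every $t$.

We have $\ell_i(t)=1-\rho b_it+o(t)$. On a small interval $(0,\varepsilon)$, these functions are therefore distinct and ordered by division rate, in both models. So the numbers of types agree, and $\ell_i=\tilde\ell_i\circ\varphi$ on $(0,\varepsilon)$ after relabeling. The marks thus reveal the types on this interval. Conditioning on the state of the first split and looking at its left child, we obtain
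$$q_{ij}(t,s)=\tilde q_{ij}(\varphi(t),\varphi(s))\,\varphi'(s),\qquad 0<s<t<\varepsilon .$$
By (2), $r_{ii}(t,t)=b_i$, and $r_{ij}(t,s)=\gamma_{ij}b_j(t-s)+O((t-s)^2)$ for $i\ne j$. Letting $s\to t$ and using (3) gives, on $(0,\varepsilon)$,
$$b_i\pi_i=\tilde b_i\,(\tilde\pi_i\circ\varphi)\,\varphi',\qquad \gamma_{ij}\frac{\pi_j}{\pi_i}=\tilde\gamma_{ij}\frac{\tilde\pi_j\circ\varphi}{\tilde\pi_i\circ\varphi}\,\varphi'. \tag{11}$$
Multiply the second identity along a cycle of positive switching rates. The survival probabilities cancel, so $\varphi'$ is constant on $(0,\varepsilon)$. Change the unit of time so that this constant is $1$.

As $\pi_i(0)=\tilde\pi_i(0)=\rho$, letting $t\to0$ in (11) gives $b=\tilde b$ and $\gamma=\tilde\gamma$. Then $\pi=\tilde\pi$ on $(0,\varepsilon)$. By (1), $\pi_i'(0)=\rho\,(b_i(1-\rho)-d_i)$, so $d=\tilde d$. The two models now have the same strictly increasing function $\Lambda$, and $\Lambda(T)=\Lambda(\tilde T)$ gives $T=\tilde T$. ∎

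With one type, the topology is that of a Yule process and depends on a single number. A second type, although never observed, makes all the rates identifiable.

### 5.2 Age dependence

Now there is one type, and a cell of age $x$ divides at rate $b(x)$ and dies at rate $d(x)$. With $S(x)=\exp(-\int_0^x(b+d))$, we have $\sigma=\rho S$ and $g(t,s)=g(t-s)$, where $g=bS$.

**Theorem 14.** Consider two such models of finite order with the same $\rho$. Suppose that the first one satisfies one of the following conditions:

- its order is $1$, and $g$ is not of the form $Ce^{px}$ on $[0,T]$;
- its order is at least $2$, $g$ is analytic on $[0,\infty)$, and a cell divides with probability $\int_0^\infty g\ge1/2$.

If the topologies have the same law, then after a change of the unit of time, $T=\tilde T$ and the rates $b$ and $d$ of the two models agree on $[0,T]$.

*Proof.* By Theorem 9 and Section 4.1, the models have the same order $a$ and are equivalent through a $C^3$ map $\varphi$.

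The mean density of divisions in the whole population, at time $x$ after the birth of its founder, is
$$G(x)=\sum_{n\ge1}2^{n-1}g^{*n}(x)=x^{a-1}G_0(x).$$
As in Appendix A, $G_0$ is positive and has the regularity of $g_0$. A division becomes a split exactly when both daughters contribute to the sample. The mean density of splits in the reconstructed tree is therefore $G(t-s)\pi(s)^2/\pi(t)$. It is determined by $q$ and transforms like $q$, so
$$G(t-s)\frac{\pi(s)^2}{\pi(t)}=\tilde G(\varphi(t)-\varphi(s))\frac{\tilde\pi(\varphi(s))^2}{\tilde\pi(\varphi(t))}\,\varphi'(s).$$
Let $s\to t$ and substitute the result back. With $c=G_0(0)/\tilde G_0(0)$, we find
$$\tilde\pi\circ\varphi=c\,\pi\,\varphi'^{-a},\qquad G(t-s)=c\,\tilde G(\varphi(t)-\varphi(s))\,\varphi'(t)^a\varphi'(s)^{1-2a}. \tag{12}$$

Put $y=1/\varphi'$. The vector field $y(t)\partial_t+y(s)\partial_s$ annihilates $\varphi(t)-\varphi(s)$. Applying it to the logarithm of the second identity gives
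$$\big(y(t)-y(s)\big)\frac{G'}{G}(t-s)=(2a-1)\,y'(s)-a\,y'(t). \tag{13}$$
Expanding to first order in $t-s$ yields $y''=-py'$, where $p=2G_0'(0)/((3a-1)G_0(0))$.

Suppose that $y$ is not constant. Then $y'(0)\ne0$, and (13) with $s=0$ integrates to
$$G(x)=C\,e^{(2a-1)px}\Big(\frac{1-e^{-px}}p\Big)^{a-1}\quad\text{on }[0,T], \tag{14}$$
where $C>0$ and the fraction is read as $x$ if $p=0$.

If $a=1$, the equation $G=g+2g*G$ gives $g(x)=Ce^{(p-2C)x}$, which is excluded. If $a\ge2$, then (14) extends to $[0,\infty)$ by analyticity. With $C'=C(a-1)!$, the Laplace transforms are
$$\hat G(z)=\frac{C'}{\prod_{k=a}^{2a-1}(z-kp)},\qquad \hat g(z)=\frac{C'}{\prod_{k=a}^{2a-1}(z-kp)+2C'} .$$
Since $g$ is integrable, all poles of $\hat g$ have negative real part. Their sum is $p\sum_{k=a}^{2a-1}k$, because $a\ge2$. Hence $p<0$, and then $\hat g(0)<1/2$, which is excluded as well.

So $\varphi$ is linear, and we may take it to be the identity. Since $\pi(0)=\tilde\pi(0)=\rho$, (12) gives $c=1$, $\tilde\pi=\pi$ and $\tilde G=G$. The equation $G=g+2g*G$ determines $g$, and then (1) determines $\sigma=\rho S$. Finally, $b=g/S$ and $b+d=-S'/S$. ∎

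## 6. Concluding remarks

### 6.1 Role of the weight function

For regular models, the subtree kernel with the usual weights sees all of the law of the dated tree except its clock. For single-type models of finite order, any finite set of subtrees can be discarded, as can all subtrees with three or more cherries. Truncating the weight at a fixed height, however, always confuses some models that are not equivalent.

These statements concern laws, and we prove no rate of estimation. The construction of Section 4.3 shows that the difference between two models can lie entirely in large and rare subtrees. The size of the weights, and not only their support, then matters for the amount of data required.

### 6.2 Role of the assumptions

The positivity assumptions cannot simply be dropped. If two types never communicate, each can be given its own clock without changing the topology. If lifetimes are bounded below, only finitely many topologies are possible at a given horizon, so their law contains only finitely many parameters.

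We do not treat non-integer orders, hidden types whose division rates vanish at birth, or budding, where one daughter keeps the age of its mother.

## Appendix A. Proof of Lemma 3

Follow a lineage down to its first split. Each earlier division, in state $(x,k)$, contributes a factor $2(1-\pi_k(x))$, because one of the two daughters leaves no trace in the sample. Summing over the number of these divisions gives the series that solves (2). The split itself contributes $\pi_j(s)^2$, and its two daughters are independent and conditioned to survive. Dividing by $\pi_i(t)$ gives (3). Moreover, $\pi\ge\sigma>0$ and $\ell\ge\sigma/\pi>0$.

If $g$ and $\sigma$ are $C^2$, then (1) shows successively that $\pi$ is continuous, $C^1$ and $C^2$. In the analytic case, fix $t\in[0,T]$. For complex $z$ near $t$, consider the equation
$$\psi(\xi)=\sigma(z\xi)+z\int_0^\xi g(z\xi,z\zeta)\,(2\psi-\psi^2)(\zeta)\,d\zeta,\qquad \psi\in C([0,1];\mathbb C).$$
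It is holomorphic in $(z,\psi)$. Its derivative in $\psi$ is the identity minus a Volterra operator, hence invertible. For real $z\in[0,T]$, it is solved by $\psi(\xi)=\pi(z\xi)$. By the implicit function theorem, $\pi(z)=\psi(1)$ is analytic near $t$.

In the $n$th term of the series for $r$, write each intermediate time as $s+(t-s)\xi$. The term becomes $(t-s)^{an-1}$ times an integral over a fixed simplex of volume $1/(n-1)!$, with $a=1$ for a regular model. As a function of $(t,s)$, the integrand has $C^2$ norm at most $C^n$. In the analytic case, it is holomorphic and bounded by $C^n$ on a fixed complex neighborhood of the triangle.

The series therefore converges in the required class. Its terms are nonnegative, and $r=g+O((t-s)^{2a-1})$. The claims on $q$ and $\ell$ follow from (3). ∎

## Appendix B. Proof of Lemma 11

The hypothesis gives $(V-\tilde V)V^h1=0$, that is,
$$\int_0^x(v-\tilde v)(x,y)\,V^h1(y)\,dy=0\qquad\text{for all }x\in[0,1],\ h\ge0. \tag{15}$$

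**Case $a\ge2$.** The function $L\kappa-\tilde L\tilde\kappa$ is analytic on the triangle. If it is not zero, let $\Pi$ be the first nonzero homogeneous term of its Taylor series at the origin, of degree $k$. We have $V^h1(y)=L^hy^{ah}(1+O(y))/(ah)!$. In (15), put $y=x\xi$, divide by $x^{a+k+ah}$ and let $x\to0$. This gives
$$\int_0^1(1-\xi)^{a-1}\,\Pi(1,\xi)\,\xi^{ah}\,d\xi=0\qquad\text{for all }h\ge0 .$$
Polynomials in $\xi^a$ are dense in $C[0,1]$, so $\Pi=0$, a contradiction.

**Case $a=1$.** By (15), it suffices to show that a bounded function $\mu$ orthogonal to all $V^h1$ vanishes almost everywhere.

For $z\in\mathbb C$, let $F=\sum_{h\ge0}(z/L)^hV^h1$, so that $F=1+(z/L)VF$. In (7) we now have $V_0=LJ$. The kernel of $W$ is $C^1$, and so is the kernel $\upsilon$ of $U$, by the series argument of Appendix A. Thus
$$(\mathrm{Id}+U)F=(\mathrm{Id}+U)1+zJF .$$
Differentiate, and write $F=AZ$ with $A(x)=\exp(-\int_0^x\upsilon(y,y)\,dy)$. We obtain
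$$Z'(x)=zZ(x)+m(x)+\int_0^xk(x,y)Z(y)\,dy,\qquad Z(0)=1,$$
where $m=(U1)'/A$ and $k(x,y)=-\partial_1\upsilon(x,y)A(y)/A(x)$ are continuous and independent of $z$. Equivalently,
$$Z(x)=e^{zx}+\int_0^xe^{z(x-s)}\Big[m(s)+\int_0^sk(s,y)Z(y)\,dy\Big]ds. \tag{16}$$

On $0\le\xi\le x\le1$, consider the equation
$$H(x,\xi)=m(x-\xi)+\int_0^\xi k(x-\xi+y,y)\,dy+\iint_{0\le y\le s\le x}k(s,y)\,H(y,\xi-x+s)\,dy\,ds,$$
where $H(y,\cdot)$ is extended by $0$ outside $[0,y]$. The last term is at most $\|k\|_\infty\int_0^x\sup|H(y,\cdot)|\,dy$ in absolute value. Successive approximations therefore converge to a bounded solution $H$, which does not depend on $z$.

Substitution and Fubini's theorem show that $e^{zx}+\int_0^xH(x,\xi)e^{z\xi}\,d\xi$ solves the Volterra equation (16). By uniqueness, it equals $Z(x)$. Consequently, for every $z$,
$$0=\int_0^1\mu F=\int_0^1e^{z\xi}\Big[(\mu A)(\xi)+\int_\xi^1H(x,\xi)\,(\mu A)(x)\,dx\Big]d\xi .$$
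By uniqueness of the Laplace transform, the bracket vanishes almost everywhere. Gronwall's lemma gives $\mu A=0$, and $A$ is positive. ∎
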